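# THE PRICE OF REFERENCE DESIGNS IN MULTI-OBJECTIVE RANKING AND SELECTION UNDER BERNOULLI DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the Pareto set from $h$ designs whose $v$ independent Bernoulli performance measures can be sampled separately. The allocation of Zhao, Jin, and Lee (2022) maximizes a lower bound on the decay rate of the probability of false selection, in which each dominated design is compared with one reference design. We determine, up to absolute constants, the worst-case factor by which its true rate falls short of the best static rate. Both allocations are computed from the true means. (i) For $v\le4$, the factor is bounded by an absolute constant, whatever the number of designs. (ii) For $v\ge5$, it has order $\log h\cdot\log(2+\min\{h,v\}/\log h)$. It is therefore $\Theta(\log h)$ with five measures and $\Theta(\log^2h)$ when the number of measures is unrestricted.

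## 1 INTRODUCTION

Fixed-budget ranking and selection divides a given number of simulation replications among finitely many designs. Optimal computing budget allocation (Chen et al. 2000) chooses this division to make the probability of false selection (PFS) small. Glynn and Juneja (2004) replaced PFS by its large deviations rate, which for one objective is a minimum of pairwise rates.

In multi-objective ranking and selection (MORS), pairwise rates no longer suffice. A dominated design is wrongly selected only when it escapes all of its dominators at once. The literature treats this event in two ways.

The first way keeps the exact rate. Feldman and Hunter (2018) and Applegate et al. (2020) describe it through phantom Pareto systems. Crepon et al. (2024) compute the analogous quantity for Gaussian bandits, in time exponential in the number of objectives.

The second way uses pairwise bounds, following Lee et al. (2010). Li et al. (2017) compare each dominated design with a single *reference design*, which gives a lower bound on the rate, and allocate budget to whole designs. Zhao et al. (2022) let each design and measure pair have its own budget under Bernoulli observations. They formulate the maximization of the lower bound as Problem $\boldsymbol P$ and use its solution as the benchmark for their sequential procedure.

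We ask how much of the optimal rate is lost by solving Problem $\boldsymbol P$. The two rate bounds of Zhao et al. (2022) limit the loss to a factor $h-1$, and we know of no better guarantee in the literature. We make two contributions. (i) For $v\le4$, the loss is at most an absolute constant. (ii) For $v\ge5$, the worst-case loss has exact order
$$\psi(h,v)=\log h\cdot\log\Big(2+\frac{\min\{h,v\}}{\log h}\Big).$$

Both features of the model matter. If all measures of a design must share one budget, the loss can be linear in $h$. The jump at five measures requires Bernoulli means approaching one, and it disappears when the means stay away from one. All results concern asymptotic rates of static allocations computed from the true means.

The proofs view the choice of reference designs as a covering problem. They use the three-dimensional covering theorem of Chan et al. (2012), which builds on Varadarajan (2010), and a variant of the rectangle construction of Pach and Tardos (2013). The four-measure case needs a further covering lemma, which exploits the constraints that protect Pareto designs from exclusion.

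Section 2 states the problem. Section 3 bounds the loss from above, Section 4 constructs matching instances, and Section 5 concludes.

## 2 PROBLEM STATEMENT

There are $h\ge2$ designs and $v\ge1$ performance measures, and smaller means are better. We use the following notation.

- $q_{ij}\in(0,1)$: the mean of measure $j$ for design $i$.
- $S_p$, $\overline S_p$: the Pareto set and its complement.
- $\alpha_{ij}\ge0$: the budget of entry $(i,j)$, with $|\alpha_i|=\sum_j\alpha_{ij}$ and $|\alpha|=\sum_i|\alpha_i|$.
- $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$: the Bernoulli rate function.
- $J_\alpha(x)=\sum_{i,j}\alpha_{ij}d(x_{ij},q_{ij})$: the *cost* of an array $x\in[0,1]^{h\times v}$.
- $C$: an absolute constant that may change between occurrences. Logarithms are natural unless a base is shown.

**Definition 1** (Dominance): Design $l$ *dominates* $k$ if $q_{lj}\le q_{kj}$ for all $j$, with at least one strict inequality. It *beats* $k$ if all the inequalities are strict.

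**Assumption 1** All observations are independent, and those of entry $(i,j)$ are Bernoulli with mean $q_{ij}$.

**Assumption 2** The mean vectors are distinct, and every dominated design is beaten by some design.

Given a total budget $N$ and $|\alpha|=1$, entry $(i,j)$ receives $n_{ij}$ observations, where $n_{ij}/N\to\alpha_{ij}$ and $n_{ij}\to\infty$. We select the Pareto set of the sample means. The pairwise rates are
$$G_{ij,lj}=\min_{x'\le x}\{\alpha_{ij}d(x,q_{ij})+\alpha_{lj}d(x',q_{lj})\},\qquad G^{non}_{kj,lj}=\min_{x\le x'}\{\alpha_{kj}d(x,q_{kj})+\alpha_{lj}d(x',q_{lj})\}.$$
Put
$$A(\alpha)=\min_{i\in S_p}\min_{l\ne i}\sum_jG_{ij,lj},\qquad L(\alpha)=\min\Big\{A(\alpha),\ \min_{k\in\overline S_p}\max_{l\ne k}\min_jG^{non}_{kj,lj}\Big\}.$$
Problem $\boldsymbol P$ maximizes $L(\alpha)$ subject to $|\alpha|=1$, and $L^*$ denotes its value. A *solution* means a global maximizer. We assume neither convexity nor uniqueness.

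Let $R(\alpha)=\lim_N-N^{-1}\log PFS$ be the true rate, and let $R^*$ be its maximum. Assumption 2 makes $L^*$ and $R^*$ positive.

**Definition 2** (Loss): The loss of an instance is
$$\rho(q)=\frac{R^*}{\min\{R(\alpha):\alpha\text{ solves }\boldsymbol P\}}.$$
The worst-case loss $\rho(h,v)$ is the supremum of $\rho(q)$ over instances with $h$ designs and $v$ measures that satisfy Assumptions 1 and 2.

**Remark 1** A loss of $\rho$ means that $\rho$ times as much budget is needed to reach the same error exponent. Our lower bounds hold for every solution of $\boldsymbol P$, so the minimum in Definition 2 could be replaced by a maximum.

## 3 EFFICIENCY OF THE LOWER-BOUND ALLOCATION

### 3.1 Rate Function of the Probability of False Selection

For $k\in\overline S_p$, call an array $x$ an *escape* for $k$ if every $l\in S_p$ has a measure $j$ with $x_{kj}\le x_{lj}$. Let $B_k(\alpha)$ be the least cost of an escape for $k$. The following decomposition is known in closely related settings (Applegate et al. 2020; Crepon et al. 2024).

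**Proposition 1** $R(\alpha)=\min\{A(\alpha),\min_kB_k(\alpha)\}\ge L(\alpha)$.

*Proof.* Selection fails exactly when, in the sample, some member of $S_p$ is dominated or some $k\in\overline S_p$ is dominated by no member of $S_p$. Each of these events lies between a relatively open subset of $[0,1]^{h\times v}$, defined by strict inequalities, and its closure, defined by the corresponding weak inequalities. The function $J_\alpha$ is continuous, and
$$\Pr(\bar X_{ij}=x)=\exp\{-n_{ij}d(x,q_{ij})+O(\log(n_{ij}+1))\}$$
uniformly over attainable $x$. This gives the formula.

Now choose any $r_k\ne k$ for each $k\in\overline S_p$. A false selection requires that a Pareto design be dominated in the sample, or that $\bar X_{kj}\le\bar X_{r_kj}$ for some $k$ and $j$. Hence $R\ge L$, as in Zhao et al. (2022). □

It follows that $1\le\rho(q)\le R^*/L^*$. The formulas extend $R$ and $L$ to homogeneous nondecreasing functions of unnormalized allocations, so
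$$1/R^*=\min\{|\alpha|:R(\alpha)\ge1\},\qquad 1/L^*=\min\{|\beta|:L(\beta)\ge1\}.$$

For the rest of Section 3, fix $\alpha$ with $R(\alpha)=1$ and $|\alpha|=1/R^*$. Every dominated $k$ has $|\alpha_k|>0$, since otherwise $B_k(\alpha)=0$.

### 3.2 Reduction to a Covering Problem

We use Pinsker's inequality $d(x,y)\ge2(x-y)^2$ and the standard bounds
$$\frac{(x-y)^2}{2\max\sigma}\le d(x,y)\le\frac{(x-y)^2}{\sigma(y)},\tag{1}$$
where $\sigma(s)=s(1-s)$ and the maximum is over $s$ between $x$ and $y$.

**Lemma 1** Let $x\in[0,1]$, $y\in(0,1)$ and $0<a<b<1$.

(a) $d(\frac{x+y}2,y)\ge d(x,y)/16$.

(b) $d(b,a)\ge\min\{d(a,b),\log(1/a)\}/16$.

(c) If $d(a,b)>4\log(1/a)$, then $\sqrt a<b$ and $d(\sqrt a,b)\ge d(a,b)/4$.

*Proof.* (a) Let $x_u=y+u(x-y)$ and $\varphi(u)=d(x_u,y)$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=(x-y)^2/\sigma(x_u)$. Concavity of $\sigma$ gives $\sigma(x_u)\ge(1-u)\sigma(x_{u/4})$. Hence
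$$\varphi(1)=\int_0^1(1-u)\varphi''(u)\,du\le\int_0^1\varphi''(u/4)\,du=4\varphi'(1/4)\le16\varphi(1/2).$$

(b) If $b\ge(1+a)/2$, apply (a) with $x=1$ and $y=a$. Otherwise $1-a<2(1-b)$, and (1) gives
$$d(b,a)\ge\frac{(b-a)^2}{2b(1-a)}\ge\frac{(b-a)^2}{4b(1-b)}\ge\frac{d(a,b)}4.$$

(c) Let $T=\log\frac{1-a}{1-b}$. Since $d(a,b)\le(1-a)T$ and $\log(1/a)\ge1-a$, we have $T>4$. Thus $a'=(1+a)/2$ satisfies $\sqrt a\le a'<b$. Using $a'\log a'\ge a'-1$, we obtain
$$d(\sqrt a,b)\ge d(a',b)\ge(1-a')(T-\log2-1)\ge(1-a)T/4\ge d(a,b)/4.\qquad\square$$

When $l$ beats $k$, define the *comparison costs*
$$w_{klj}=\frac1{d(q_{lj},q_{kj})},\qquad W_{kl}=\sum_jw_{klj}.$$
For $l\in S_p$, define the *setup costs* and the *mass*
$$c_{lj}=\frac1{\log(1/q_{lj})},\qquad c_l=\sum_jc_{lj},\qquad \mu_l=\min_j\frac{\alpha_{lj}}{c_{lj}}.$$
Moving $x_{lj}$ from $q_{lj}$ to $1$ costs $\alpha_{lj}/c_{lj}$. We write $c(\cdot)$ and $\mu(\cdot)$ for sums over sets. By the definition of $\mu_l$,
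$$\sum_{l\in S_p}c_l\mu_l\le|\alpha|.\tag{2}$$

The next lemma shows that the setup cost of a reference design is paid only once, however many designs use it.

**Lemma 2** For each $k\in\overline S_p$, choose $r_k\in S_p$ that beats $k$. Let $Z$ be the set of chosen designs. Then
$$1/L^*\le|\alpha|+512\sum_kW_{kr_k}+256\,c(Z).$$

*Proof.* Form $\beta$ from $\alpha$ as follows. For each $k$ and $j$, add $256w_{kr_kj}$ to both $(k,j)$ and $(r_k,j)$. For each $l\in Z$ and each $j$, add $256c_{lj}$ to $(l,j)$. Then $A(\beta)\ge A(\alpha)\ge1$.

Fix $k$ and $j$, write $l=r_k$, and let $m=(q_{lj}+q_{kj})/2$. If $x_{kj}\le x_{lj}$, then $x_{kj}\le m$ or $x_{lj}\ge m$. Lemma 1(a) and (b) give
$$d(m,q_{kj})\ge\frac1{16w_{klj}},\qquad d(m,q_{lj})\ge\frac1{256\max\{w_{klj},c_{lj}\}}.$$
Either alternative therefore costs at least one under $\beta$. Thus $L(\beta)\ge1$. □

For $k\in\overline S_p$ and $y\in[0,\infty)^v$, let
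$$D_k(y)=\{l\in S_p:\ q_{lj}<q_{kj}\text{ and }d(q_{lj},q_{kj})>y_j\text{ for every }j\}.$$

**Lemma 3** If $\sum_j\alpha_{kj}y_j\le1/2$, then $\mu(D_k(y))\ge1/2$.

*Proof.* Let $x_{kj}$ be the least point of $[0,q_{kj}]$ with $d(x_{kj},q_{kj})\le y_j$. For each $l\in D_k(y)$, set $x_{lj}=1$ on a measure attaining $\mu_l$. Leave all other entries at their means. Every $l\in S_p\setminus D_k(y)$ has a measure with $q_{lj}\ge x_{kj}$, so $x$ is an escape for $k$. Hence $1\le B_k(\alpha)\le1/2+\mu(D_k(y))$. □

It remains to choose sets $D_k(y)$ with small comparison costs and to meet them all at a small setup cost.

### 3.3 Any Number of Performance Measures

The random scaling in the next proof is of the kind used in precision sampling (Andoni et al. 2011).

**Lemma 4** There is an absolute constant $C_0$ such that the following holds with $\Phi=\min\{v,C_0\psi(h,v)\}$. Let $a\in[0,\infty)^v$, and let at most $h$ vectors $u_l\in(0,\infty)^v$ satisfy $\sum_ju_{lj}\ge1$. Then some $y\ge0$ satisfies
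$$\max_jy_ju_{lj}\ge1\quad\text{for every }l,\qquad\sum_ja_jy_j\le\Phi\sum_ja_j.$$

*Proof.* The choice $y_j=v$ gives the factor $v$ and also covers $a=0$. For the other factor, normalize so that $\sum_ja_j=\sum_ju_{lj}=1$. Raising one $y_j$ to $1/u_{lj}$ *repairs* the constraint of $l$, at cost at most $\min_ja_j/u_{lj}\le1$.

We first choose intervals $[s_j,t_j]$.

- If $v\le h$, take $s_j=0$ and $t_j=2v$.
- If $v>h$, repair every $l$ with $\min_ja_j/u_{lj}\le1/h$, at total cost at most one. If any $l$ remains, all $a_j$ are positive, and we take $s_j=1/(ha_j)$ and $t_j=2/a_j$.

In both cases, for each remaining $l$, the measures with $1/u_{lj}\in[s_j,t_j]$ carry at least half of $\sum_ju_{lj}$.

Let $\lambda=2\log h$, let the $U_j$ be independent and uniform on $(0,1)$, and put
$$Y_j=\min\{\lambda/U_j,t_j\}\,\mathbf 1\{\lambda/U_j\ge s_j\}.$$
Integrating the tail gives $EY_j\le\lambda(1+\log^+(2v/\lambda))$ in the first case and $EY_j\le\lambda(1+\log2h)$ in the second. In each case this is at most $C\psi$.

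If $1/u_{lj}\in[s_j,t_j]$, then $Y_ju_{lj}\ge1$ with probability $\min\{1,\lambda u_{lj}\}$. So $Y$ violates a remaining constraint with probability at most $e^{-\lambda/2}=1/h$. Repairing the violations has expected cost at most one. The total expected cost is at most $C\psi+2\le C_0\psi$. □

**Proposition 2** Every instance satisfies $R^*/L^*\le C(\Phi+\log h)\le C\psi(h,v)$.

*Proof.* Fix $k\in\overline S_p$. Apply Lemma 4 with $a=\alpha_k$ to the vectors $u_{lj}=w_{klj}/(2\Phi|\alpha_k|)$, where $l$ ranges over the Pareto designs that beat $k$ and have $W_{kl}\ge2\Phi|\alpha_k|$. Let $D_k=D_k\big(y/(2\Phi|\alpha_k|)\big)$ for the resulting $y$. None of those designs belongs to $D_k$. Together with Lemma 3, this gives
$$\mu(D_k)\ge\tfrac12,\qquad W_{kl}<2\Phi|\alpha_k|\quad\text{for all }l\in D_k.\tag{3}$$

Thus $2\mu$ is a fractional hitting set for the sets $D_k$, of cost at most $2|\alpha|$ by (2). For at most $h$ sets, the greedy algorithm finds a hitting set that costs at most $1+\log h$ times any fractional one (Chvátal 1979). Choose each $r_k\in D_k$ from this hitting set. Lemma 2 gives
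$$1/L^*\le\{1+1024\Phi+512(1+\log h)\}\,|\alpha|.\qquad\square$$

### 3.4 At Most Four Performance Measures

An *orthant* is a set $\{z:z\le o\}$, with the order taken coordinatewise. We use the following published result.

**Lemma 5** (Chan et al. 2012) There is an absolute constant $\kappa$ with the following property. Give finitely many points $p\in\mathbb R^3$ nonnegative costs $\gamma_p$ and masses $\mu_p$. Then some subset of the points, of cost at most $\kappa\sum_p\gamma_p\mu_p$, meets every orthant of mass at least one.

This is their constant-factor bound, relative to the linear relaxation, for covering problems of linear shallow cell complexity. It applies because orthants cut only $O(nr^2)$ distinct subsets of size at most $r$ from $n$ points in $\mathbb R^3$, by the method of Clarkson and Shor (1989).

The corresponding statement in $\mathbb R^4$ is false (Pach and Tardos 2013). We show that a fourth coordinate is allowed if it is the logarithm of the cost and the first three coordinates form an *antichain*, meaning that no two distinct points satisfy $p\le p'$.

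**Lemma 6** Let $\Gamma\subset\mathbb R^3$ be a finite antichain with masses $\mu_p\ge0$ and integer levels $t(p)$. There is a set $Z\subseteq\Gamma$ with
$$\sum_{p\in Z}2^{t(p)}\le C\sum_{p\in\Gamma}\mu_p2^{t(p)}$$
that meets every set $\{p\in\Gamma:p\le o,\ t(p)\le i\}$ of mass at least one.

*Proof.* By Lemma 5, some $M\subseteq\Gamma$ meets every orthant of mass at least $1/4$ and has
$$\sum_{p\in M}2^{t(p)}\le4\kappa\sum_p\mu_p2^{t(p)}.$$
Fix a level $i$. Let $\Gamma_{\le i}=\{p:t(p)\le i\}$, $H=M\setminus\Gamma_{\le i}$ and $m_i=|H|$. If $m_i=0$, then $M$ already meets all the required sets of level $i$. Suppose $m_i\ge1$.

*Step 1: boxes.* Let $\Omega$ be the set of $z\in\mathbb R^3$ such that no $p\in H$ satisfies $p\le z$. Since $\Gamma$ is an antichain, $\Gamma_{\le i}\subseteq\Omega$.

A standard sweep (see Kaplan et al. 2008) partitions $\Omega$ into at most $2m_i+1$ boxes $\prod_j[a_j,b_j)$, with infinite endpoints allowed. To see this, let the third coordinate increase. The cross-section of $\Omega$ is a staircase made of vertical strips, and it starts as a single strip. Each point of $H$ creates at most two new strips. Each strip sweeps out one box during its lifetime.

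*Step 2: extra points.* For each box $Q$ and coordinate $j$, order $Q\cap\Gamma_{\le i}$ by increasing coordinate $j$. Retain the first unit of mass, splitting a point's mass if needed, or all the mass if there is less than one unit. Let $\nu$ be the sum of the retained measures over all $Q$ and $j$. Its total mass is at most $3(2m_i+1)\le9m_i$. By Lemma 5 with unit costs, some $M_i\subseteq\Gamma_{\le i}$ of size at most $36\kappa m_i$ meets every orthant of $\nu$-mass at least $1/4$.

*Step 3: coverage.* Let $E=\{p\in\Gamma_{\le i}:p\le o\}$ have mass at least one. Say that a box is *cut* in coordinate $j$ if $o_j<b_j$.

If $Q$ is cut in at most one coordinate, then $E\cap Q$ is an initial segment of one of its three orders. It therefore has retained mass at least $\min\{1,\mu(E\cap Q)\}$. If such boxes hold mass at least $1/4$ of $E$, then $\nu(E)\ge1/4$ and $M_i$ meets $E$.

Otherwise, there is a pair of coordinates, say 1 and 2, such that the points of $E$ in boxes cut in both have mass at least $1/4$. Among these points, let $p$ have the largest third coordinate, and put $o'=(o_1,o_2,p_3)\le o$. The point $o'$ lies in the box of $p$, so $o'\in\Omega$. The orthant below $o'$ has mass at least $1/4$, so it contains a point of $M$. That point is not in $H$, because $o'\in\Omega$. Hence it belongs to $E$.

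*Step 4: cost.* Let $Z$ be the union of $M$ and the sets $M_i$, with $i$ between the lowest and highest levels. The sets $M_i$ together cost at most
$$36\kappa\sum_i2^im_i\le36\kappa\sum_{p\in M}\sum_{i<t(p)}2^i\le36\kappa\sum_{p\in M}2^{t(p)}.\qquad\square$$

**Proposition 3** If $v\le4$, every instance satisfies $R^*/L^*\le C$.

*Proof.* Let $D_k=D_k(y)$ with $y_j=1/(2|\alpha_k|)$ for all $j$. Then $\mu(D_k)\ge1/2$ by Lemma 3, and $w_{klj}<2|\alpha_k|$ for all $l\in D_k$ and all $j$.

For $l\in S_p$, let $j(l)$ maximize $c_{lj}$, so that $c_l\le4c_{l,j(l)}$. Define
$$Z_0=\{l\in S_p:\alpha_{l,j(l)}\ge c_{l,j(l)}\},\qquad\Gamma_j=\{l\in S_p\setminus Z_0:j(l)=j\}.$$
Then $c(Z_0)\le4|\alpha|$.

After coordinate $j$ is deleted, the mean vectors of $\Gamma_j$ form an antichain. Indeed, suppose another design were at least as good as $l\in\Gamma_j$ on all the other measures. Moving $x_{lj}$ to $1$ would then give $A(\alpha)\le\alpha_{lj}/c_{lj}<1$, a contradiction.

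Pad these vectors with constant coordinates if $v<4$. Apply Lemma 6 with levels $t(l)=\lfloor\log_2c_{lj}\rfloor$ and masses $8\mu_l$, and call the resulting set $Z_j$. Since $2^{t(l)}\le c_l\le8\cdot2^{t(l)}$, inequality (2) gives $\sum_{j\ge1}c(Z_j)\le C|\alpha|$.

We choose $r_k$ by the first applicable rule.

1. If $D_k$ meets $Z_0$, take $r_k\in D_k\cap Z_0$.
2. If some $l\in D_k$ has $c_{l,j(l)}\le4w_{k,l,j(l)}$, take $r_k=l$. Its setup cost is at most $32|\alpha_k|$.
3. Otherwise, choose $j$ with $\mu(D_k\cap\Gamma_j)\ge1/8$, and let $l$ have the highest level in $D_k\cap\Gamma_j$. Consider the members of $\Gamma_j$ that have level at most $t(l)$ and satisfy the conditions defining $D_k$ on every measure other than $j$. This set has the form in Lemma 6 and contains $D_k\cap\Gamma_j$. It therefore contains a member of $Z_j$, which we take as $r_k$.

Under rule 3, $c_{r_kj}<2c_{lj}$, that is, $q_{r_kj}<\sqrt{q_{lj}}$. Since rule 2 does not apply, $d(q_{lj},q_{kj})>4\log(1/q_{lj})$. Lemma 1(c) now gives $q_{r_kj}<q_{kj}$ and $w_{kr_kj}\le4w_{klj}<8|\alpha_k|$.

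Under every rule, $r_k$ beats $k$ and $W_{kr_k}\le14|\alpha_k|$. The chosen designs have total setup cost at most $C|\alpha|$. Lemma 2 completes the proof. □

## 4 WORST-CASE INSTANCES

### 4.1 From the Bound to the True Rate

A gap between $R^*$ and $L^*$ is not enough, because a solution of $\boldsymbol P$ might perform better than its bound. One additional design rules this out.

**Lemma 7** If some Pareto design $g$ dominates no other design, then every solution $\alpha$ of $\boldsymbol P$ has $R(\alpha)=L^*$.

*Proof.* Each dominated $k$ has a measure with $q_{kj}<q_{gj}$, so $\min_jG^{non}_{kj,gj}=0$. Hence $\alpha_g$ affects $L$ only through $A$. Also $|\alpha_g|>0$, because $A(\alpha)>0$.

If $A(\alpha)>L^*$, we could shrink $\alpha_g$ slightly without changing $L$. Renormalizing would then increase $L$, which is impossible. Thus $L^*\le R(\alpha)\le A(\alpha)=L^*$. □

Both constructions below contain at least one *filler* design that is incomparable with all other designs. Fillers bring the number of designs up to $h$, and they ensure that $\rho(q)=R^*/L^*$.

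Each construction has a parameter $\varepsilon\downarrow0$, with all other parameters fixed. Some measures are called *easy*. Their means do not depend on $\varepsilon$, and are either given directly or obtained by mapping *scores* into $[1/4,3/4]$ with an increasing affine map. A budget $K$ on every easy entry, independent of $\varepsilon$, makes it cost at least one to erase any strict inequality on an easy measure. Each Pareto design will be strictly better than each other design on some easy measure, so this budget gives $A\ge1$.

### 4.2 Five Performance Measures

The construction is a variant of that of Pach and Tardos (2013). We use the following theorem of Leader and Long (2014, Theorem 2.1): a subgraph of the hypercube with average degree $D$ contains a path of length at least $D$ whose edge directions strictly increase.

**Proposition 4** If $n\ge1$, $v\ge5$ and $h\ge n2^n+4^n+1$, then $\rho(h,v)\ge n/64$.

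*Proof.* For $s,u\in\{0,1\}^n$, the *route* from $s$ to $u$ changes the differing bits in increasing order of index. Call it *long* if it has at least $n/2$ edges. The route uses the directed edge that leaves $z$ in direction $i$ exactly when
$$(u_1,\dots,u_i)=(z_1,\dots,z_{i-1},1-z_i),\qquad(s_i,\dots,s_n)=(z_i,\dots,z_n).$$
Read $u$ as an integer with its first bit most significant, and $s$ with its last bit most significant. The conditions become $(u,s)\in[a,b]\times[a',b']$ for an integer rectangle determined by the edge. These rectangles are distinct and each has $2^{n-1}$ integer points, so none contains another.

Create one design for each directed edge and one for each long route, and add fillers $f=1,2,\dots$. All measures except the fifth are easy.

| Design | Scores on measures 1–4 | Mean on measure 5 | Further means |
|---|---|---|---|
| Edge | $(a,-b,a',-b')$ | $1-\varepsilon$ | $1/4$ |
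| Route | $(u+\frac12,-u+\frac12,s+\frac12,-s+\frac12)$ | $1-\varepsilon^2$ | $3/4$ |
| Filler | $(2^n+f,-2^n-f,0,0)$ | $1/2$ | $1/4$ |

Edges are mutually incomparable on measures 1–4. Each edge is better than each route on measure 1 or 2, because $a-b<1$. Thus the Pareto set consists of the edges and the fillers. A route is beaten exactly by the edges it uses.

*Budget for the true rate.* Give $K$ to each easy entry. On measure 5, give $16/(n\varepsilon)$ to each edge, and give
$$1/d(1-\varepsilon/2,1-\varepsilon^2)=o(1/\varepsilon)$$
to each route. An escape for a route $k$ that costs less than one must have $x_{k5}\le x_{e5}$ for all of its edges $e$. It must also have $x_{k5}>1-\varepsilon/2$. By (1), $d(1-\varepsilon/2,1-\varepsilon)\ge\varepsilon/8$, so these edges cost at least
$$\frac n2\cdot\frac{16}{n\varepsilon}\cdot\frac\varepsilon8=1,$$
a contradiction. Hence $R\ge1$, and $1/R^*\le(16\cdot2^n+o(1))/\varepsilon$.

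*Budget for the bound.* Suppose $L(\beta)\ge1$. Each long route $k$ has an edge $e$ with
$$1\le G^{non}_{k5,e5}\le\beta_{e5}\log\frac1{1-\varepsilon}.$$
Let $Z$ be the set of these edges. If $|Z|\le n2^n/4$, the undirected edges with neither orientation in $Z$ form a subgraph of average degree at least $n/2$. By the theorem of Leader and Long, some long route avoids $Z$, which is impossible. Therefore $1/L^*\ge(n2^n/4-o(1))/\varepsilon$.

Divide the two estimates and let $\varepsilon\downarrow0$. □

### 4.3 Many Performance Measures

**Proposition 5** If $m,n\ge1$ are integers, $v\ge m2^n+2$ and $h\ge2^{2m+n+1}$, then $\rho(h,v)\ge mn/32$. This holds even if all means are restricted to $[1/4,3/4]$.

*Proof.* Call $v'=m2^n$ of the measures *hard*, and let the others be easy. For each scale $i=0,\dots,n-1$, split the hard measures into $2^{n-1-i}$ groups. Split each group into $2m$ blocks of size $2^i$. A *test set* of scale $i$ is a union of $m$ blocks from one group, so it has $m2^i$ elements.

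There are $p=\binom{2m}m(2^n-1)$ test sets, and $2p+1\le h$. A set that meets all test sets of scale $i$ must touch more than $m$ blocks in each group. It therefore has at least $v'/2^{i+1}$ elements.

Create a test design $l=1,\dots,p$ for each test set, dominated designs $k=1,\dots,p$, and fillers $f=1,2,\dots$.

| Design | Means on hard measures | Scores on two easy measures | Further means |
|---|---|---|---|
| Test, set $T$ of scale $i$ | $\frac12-\varepsilon2^{i/2}$ on $T$, and $\frac14$ elsewhere | $(l,-l)$ | $1/4$ |
| Dominated | $1/2$ | $(h+k,h-k)$ | $3/4$ |
| Filler | $1/2$ | $(2h+f,-2h-f)$ | $1/4$ |

The Pareto set consists of the test designs and the fillers. Each dominated design is beaten exactly by the test designs.

*Budget for the true rate.* Give $K$ to each easy entry. Give $a=4/(nv'\varepsilon^2)$ to each hard entry of the test and dominated designs. By Pinsker's inequality, closing a gap $\Delta$ between two such entries costs at least $a\Delta^2$.

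Given an escape for $k$, pick for each test design $l$ a measure with $x_{kj}\le x_{lj}$. If this measure is outside the test set of $l$, the escape costs at least one for small $\varepsilon$. Otherwise, let $V_i$ be the set of measures picked at scale $i$, so that $|V_i|\ge v'/2^{i+1}$. Let $i(j)$ be the largest scale at which $j$ is picked. Different measures involve different entries, so the cost is at least
$$a\varepsilon^2\sum_{j\text{ picked}}2^{i(j)}\ge\frac{a\varepsilon^2}2\sum_i2^i|V_i|\ge\frac{a\varepsilon^2nv'}4=1.$$
Hence $1/R^*\le8p/(n\varepsilon^2)+O(1)$.

*Budget for the bound.* Suppose $L(\beta)\ge1$. Each dominated $k$ has a reference test design $l$, with a set $T$ of some scale $i$. For every $j\in T$, inequality (1) gives
$$1\le G^{non}_{kj,lj}\le\beta_{kj}\,d(q_{lj},1/2)\le4\varepsilon^22^i\beta_{kj}.$$
Summing over $T$ gives $|\beta_k|\ge m/(4\varepsilon^2)$, whatever the scale. Thus $1/L^*\ge pm/(4\varepsilon^2)$.

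Divide the two estimates and let $\varepsilon\downarrow0$. □

### 4.4 Order of the Worst-Case Loss

**Theorem 1** Under Assumptions 1 and 2, for all $h\ge2$ and $v\ge1$,
$$\rho(h,v)=\begin{cases}\Theta(1),&v\le4,\\[4pt]\Theta\!\left(\log h\cdot\log\Big(2+\dfrac{\min\{h,v\}}{\log h}\Big)\right),&v\ge5,\end{cases}$$
with absolute implied constants.

*Proof.* Propositions 2 and 3 give the upper bounds. The inequality $\rho\ge1$ gives the lower bound when $v\le4$ or $h<16$. Otherwise, set
$$m=\lfloor\tfrac14\log_2h\rfloor,\qquad n=\min\Big\{m,\Big\lfloor\log_2\frac{v-2}m\Big\rfloor\Big\}.$$
Proposition 4, applied with parameter $m$, gives $\rho(h,v)\ge m/64$. If $n\ge1$, Proposition 5 applies because $2m+n+1\le4m$, and it gives $\rho(h,v)\ge mn/32$. Finally, $\psi(h,v)\le Cm\max\{1,n\}$. □

**Corollary 1** Fix $0<\delta\le1/4$ and restrict all means to $(0,1-\delta]$. The worst-case loss then has order $\min\{v,\psi(h,v)\}$, with constants depending only on $\delta$.

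*Proof.* Here $c_{lj}\le1/\delta$ and $w_{klj}\ge1/\log(1/\delta)$. Hence $c_l\le\delta^{-1}\log(1/\delta)W_{kl}$ whenever $l$ beats $k$. Choose any $r_k$ in the set $D_k$ of (3). Lemma 2 then gives the upper bound.

For the lower bound, we may assume $h\ge16$ and $v\ge4$. Take $m$ and $n$ as in the preceding proof. If $n\ge1$, Proposition 5 gives order $\psi$. Otherwise $v-2<2m$, and Proposition 5 with parameters $\lfloor(v-2)/2\rfloor$ and $1$ gives order $v$. □

**Remark 2** The polylogarithmic guarantee depends on sampling the measures separately. Suppose instead that all entries of a design must receive equal budgets. Repeat the construction of Proposition 5 with $p$ hard measures and the $p$ singletons as test sets, each with gap $\varepsilon$. Take $h=2p+1$ and $v=p+2$.

A budget of $1/(p\varepsilon^2)$ per entry of the test and dominated designs, and $K$ per entry of the filler, gives $R\ge1$ for small $\varepsilon$. In contrast, $L\ge1$ requires at least $1/(4\varepsilon^2)$ per entry of every dominated design. The proof of Lemma 7 is unchanged. In this restricted model, the worst-case loss from maximizing $L$ is therefore at least $(h-1)/16$.

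## 5 CONCLUSION

We have determined, up to absolute constants, the worst-case price of using one reference design for each dominated design in Bernoulli MORS with separately sampled measures. (i) With at most four measures, Problem $\boldsymbol P$ retains a fixed fraction of the optimal static rate. (ii) With five or more measures, the worst-case loss is unbounded, and its order ranges from $\log h$ to $\log^2h$ as the number of measures grows.

The constants in our upper bounds are large, and the exact loss for two, three or four measures remains open. Our analysis also does not cover sequential procedures that must estimate the means.
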